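\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Optimal self-concordance is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that no algorithm can decide whether a semialgebraic convex cone has a self-concordant barrier with parameter $3$, even in a fixed dimension. We also exhibit a semialgebraic cone that has optimal barriers, none of which can be expressed by algebraic operations, exponentials and logarithms.
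\end{abstract}
\maketitle

\section{Introduction}

The interior-point methods of Nesterov and Nemirovskii \cite{NN} optimize over a convex cone $K$ in $O(\sqrt{\nu}\log(1/\varepsilon))$ Newton steps once they are given a self-concordant barrier with parameter $\nu$. One would therefore like to know the optimal parameter $\nu(K)$ and to write down a barrier attaining it. The optimal parameter is at most the dimension \cite{H2,BE}. It has been determined for homogeneous cones \cite{GT}, quantum relative entropy cones \cite{FS} and, recently, the three-dimensional power cone \cite{ZFD}. General lower bounds appear in \cite{NN,H1,PH}.

Lim \cite{Li} showed that testing a \emph{given} function for self-concordance is NP-hard. He noted that this does little harm, because barriers are built by rules that guarantee self-concordance. We show in this article that building the best barrier is a far harder task than testing one. Testing is decidable when $e^{-F}$ is semialgebraic. In contrast, for every integer $k\geq3$ it is \emph{undecidable} whether a semialgebraic cone has a barrier with parameter $k$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). This holds within a single one-parameter family of cones of fixed dimension, and $3$ is the least integer for which it is true. Moreover, there is a semialgebraic cone whose optimal parameter $3$ is attained, but only by functions that are not definable in any o-minimal structure (Theorem~\ref{thm:wild}). The usual calculus of barriers can never produce such a function. We know of no earlier result of either kind.

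The main difficulty is that the proof needs a rich class of cones whose optimal barriers are under exact control. We obtain one from a fact of independent interest: every logarithmically homogeneous barrier with integer parameter $k\geq3$ is a restriction of the \emph{unique} optimal barrier of a larger cone (Theorem~\ref{thm:rigid}). By deforming that cone we prescribe the optimal barrier outside a small region and leave it free inside. We then encode a Diophantine equation in the problem of filling in the region.

The uniqueness argument refines the lower bound of \cite[Proposition~2.3.6]{NN}. We also use a sharp bound on third derivatives due to Hildebrand \cite{H3} and one of G\"uler's hyperbolic barriers \cite{Gu}. Detecting integers with a periodic function is a device familiar from the work of Richardson \cite{Ri}. Here the cone contains nothing periodic, and the oscillation is forced on the barrier by self-concordance.

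\section{Barriers and their slack}\label{sec:def}

A \emph{cone} will mean a nonempty open convex cone that contains no line. We regard $\nabla^dF(x)$ as a symmetric $d$-linear form and write $|\cdot|$ for the Euclidean and Frobenius norms. The letter $\kappa$ denotes positive constants that may change from line to line. If $\nabla^2F(x)\succeq0$, the \emph{slack} of $F$ at $x$ in the direction $h$ is
\[
\Psi_F(x,h)=2[\nabla^2F(x)(h,h)]^{3/2}+\nabla^3F(x)(h,h,h).
\]

\begin{definition}[Nesterov--Nemirovskii]
A function $F\in C^3(K)$ is \textbf{self-concordant} at $x$ if $\nabla^2F(x)\succ0$ and $\Psi_F(x,h)\geq0$ for all $h$. It is a \textbf{$\nu$-barrier} on $K$ if it is self-concordant at every point, tends to $+\infty$ at $\partial K$, and satisfies $[\nabla F(x)(h)]^2\leq\nu\nabla^2F(x)(h,h)$. The infimum of such $\nu$ is $\nu(K)$.
\end{definition}

A $\nu$-barrier is called \emph{homogeneous} if $F(\lambda x)=F(x)-\nu\log\lambda$ for $\lambda>0$. This identity makes the last inequality in the definition automatic. All barriers that we construct are homogeneous, while our lower bounds apply to all barriers. So it does not matter which convention the reader prefers.

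Put $\|h\|_x^2=\nabla^2F(x)(h,h)$. By \cite[Theorem~2.1.1 and Section~2.3]{NN}, every $\nu$-barrier on $K$ satisfies
\begin{equation}\label{eq:std}
x+h\in K\ \text{ if }\|h\|_x<1,\qquad \|v\|_x\leq-\nabla F(x)(v)\ \text{ if }v\in\overline K,\qquad -\nabla F(x)(x)\leq\nu.
\end{equation}
If $x\pm h\in K$, then taking $v=x\pm h$ and adding gives $\|h\|_x\leq\nu$. Thus on a compact subset of $K$ the first three derivatives of $F$ are bounded in terms of $\nu$ alone. The Hessian is uniformly positive definite there by the first property in \eqref{eq:std}. The first two properties also give
\begin{equation}\label{eq:ell}
-\nabla F(x)(v)\geq\ell(v)/\ell(x)
\end{equation}
for $v\in\overline K$ and any linear $\ell$ that is positive on $K$, because $x-\ell(x)v/\ell(v)\notin K$ when $\ell(v)\neq0$. Finally, along a line with direction $h$ we have
\begin{equation}\label{eq:line}
\bigl[(F'')^{-1/2}\bigr]'=1-\frac{\Psi_F}{2(F'')^{3/2}},
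\end{equation}
which is at most $1$ if $F$ is self-concordant.

\section{Making a barrier the only optimal one}\label{sec:rigid}

Fix an integer $k\geq3$ for the rest of the article and let $\theta=(k-2)/\sqrt{k(k-1)}$. We begin with an elementary inequality. For $t\in\R^k_{>0}$ define the scale-invariant quantities
\[
\gamma_i=\frac{t_i}{\sum_jt_j}+\frac{t_i^{-1}}{\sum_jt_j^{-1}},\qquad c=k\Bigl(\sum\nolimits_jt_j\sum\nolimits_jt_j^{-1}\Bigr)^{-1/2}\leq1.
\]

\begin{lemma}\label{lem:ineq}
There is a $\kappa>0$, depending only on $k$, with the following property. If $\sum_it_i=k$, $z>0$, and $a\in\R^k$ has mean $\bar a$, then
\[
2(|a|^2+z^2)^{3/2}-2\sum\nolimits_ia_i^3-3z^2\gamma^\top a-2\theta cz^3\geq\kappa cz^3\min\Bigl\{1,\ |t-\one|^2+\frac{|a-\bar a\one|^2}{z^2}\Bigr\}.
\]
\end{lemma}

\begin{proof}
We may take $z=1$. Let $t_i=e^{s_i}$ and $\omega=2(k-1)/k\in[4/3,2]$. Define a symmetric matrix $W$ with zero diagonal by
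\[
W_{ij}=c\sqrt{\frac{X_{ij}}{k(k-1)}},\qquad X_{ij}=1+\omega\sinh^2\frac{s_i-s_j}{2}\qquad(i\neq j).
\]
Then $\sum_jW_{ij}^2=(c/k)^2\sum_{j=1}^k\cosh(s_i-s_j)=\gamma_i/2$. In particular $|W|=1$ and the $X_{ij}$ have mean $c^{-2}$. With $M=\diag(a)+W$, the left side of the claimed inequality equals
\begin{equation}\label{eq:split}
2(|M|^3-\tr M^3)+2(\tr W^3-\theta c).
\end{equation}

Consider three distinct indices, and let $X\leq Y\leq Z$ be the three corresponding values of $X_{ij}$. We have $X=1+\omega u^2$, $Y=1+\omega v^2$ and $Z=1+\omega(u\sqrt{1+v^2}+v\sqrt{1+u^2})^2$ for some $u,v\geq0$. The last square lies between $u^2+v^2+2u^2v^2$ and twice that number, so
\[
XY-1\leq Z-1\leq3(XY-1).
\]
Hence $(Z-XY)(Z-4XY)\leq0$, which is the first inequality in
\[
3\sqrt{XYZ}\geq2XY+Z\geq X+Y+Z+(XY-1)\geq X+Y+Z+(Z-1)/3.
\]
Now $\tr W^3$ is $\theta c^3$ times the mean of $\sqrt{XYZ}$ over all triples. Averaging therefore gives $\tr W^3\geq\theta c\,[1+(1-c^2)/9]$. Also $c^{-2}-1=k^{-1}\sum_i(t_i-1)^2/t_i\geq|t-\one|^2/k^2$ and $|t-\one|\leq k$. So the second term in \eqref{eq:split} is at least $\kappa c|t-\one|^2$.

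Let $R$ be a positive semidefinite matrix of rank at most one that is nearest to $M$, and let $d=|M-R|$. Then $\tr M^3\leq|R||M|^2$ and $d^2=|M|^2-|R|^2$, whence
\begin{equation}\label{eq:rank}
2(|M|^3-\tr M^3)\geq|M|d^2.
\end{equation}
Here $|M|\geq1$, so \eqref{eq:split} is at least $\kappa c(d^2+|t-\one|^2)$. This suffices unless $d+|t-\one|$ is small. In that case the off-diagonal entries of $R$ are $(k(k-1))^{-1/2}+O(d+|t-\one|)$. So are the diagonal entries, as $R_{ii}=R_{ij}R_{il}/R_{jl}$ for distinct $i,j,l$. Thus $|a-\bar a\one|=O(d+|t-\one|)$, and the lemma follows.
\end{proof}

Let $J=\one\one^\top\in\R^{k\times k}$ and $\R^k_0=\{y\in\R^k:\one^\top y=0\}$. Given a cone $C$, call a $C^3$ map $A:C\to\operatorname{span}\{I,J\}$ \emph{admissible} if it is homogeneous of degree one, is positive definite, tends to $0$ at $\partial C$, and satisfies $\nabla^2A(x)(h,h)\prec0$ for $h\notin\R x$. Define
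\[
\Xi=A(x)+\diag(y),\qquad K_A=\{(x,y)\in C\times\R^k_0:\Xi\succ0\},\qquad\Phi=-\log\det\Xi.
\]
As $A$ is concave and $\tr\Xi=\tr A$, the set $K_A$ is a cone and $\Phi\to+\infty$ at its boundary.

We compute the slack of $\Phi$ in a direction $(h,\eta)\neq0$. Put
\[
P=-\nabla^2A(h,h),\qquad B=\Xi^{-1/2}[\nabla A(h)+\diag(\eta)]\Xi^{-1/2},\qquad z=[\tr(\Xi^{-1}P)]^{1/2}.
\]
The second and third derivatives of $\Phi$ in this direction are
\[
|B|^2+z^2\qquad\text{and}\qquad-2\tr B^3-3\tr(B\Xi^{-1/2}P\Xi^{-1/2})-\tr[\Xi^{-1}\nabla^3A(h,h,h)].
\]
If $h=\rho x$, then $B\neq0$, as one sees from the trace of $\rho A+\diag(\eta)$. Thus $\nabla^2\Phi\succ0$, and
\begin{equation}\label{eq:radial}
\Psi_\Phi=2(|B|^3-\tr B^3)\geq0\qquad(h\in\R x),
\end{equation}
with equality only if $B$ has rank one.

If $h\notin\R x$, let $\rho=\tr[P^{-1}\nabla A(h)]/\tr(P^{-1}A)$ and $h_0=h-\rho x$. Homogeneity gives $\nabla^3A(h,h,h)=\nabla^3A(h_0,h_0,h_0)+3\rho P$. Let $T=\Xi^{1/2}P^{-1}\Xi^{1/2}$, so that $\tr T^{-1}=z^2$. Since $P^{-1}$ has constant diagonal, $\tr T=\tr(P^{-1}A)$ and $\tr(TB)=\rho\tr T$. The third derivative is therefore
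\[
-2\tr B^3-3z^2\tr\Bigl[B\Bigl(\frac{T}{\tr T}+\frac{T^{-1}}{\tr T^{-1}}\Bigr)\Bigr]-\tr[\Xi^{-1}\nabla^3A(h_0,h_0,h_0)].
\]
Let $t$ list the eigenvalues of $kT/\tr T$, so that $c=k/(z\sqrt{\tr T})$. Let $a$ list those of $B$, ordered in the same way as the $\gamma_i$. The middle trace is at most $\gamma^\top a$. The last trace is at most $2\vartheta cz^3$, where
\[
\vartheta=\vartheta(x,h)=\frac{1}{2k}\sqrt{\tr(P^{-1}A)}\;\bigl\|P^{-1}\nabla^3A(h_0,h_0,h_0)\bigr\|_{\mathrm{op}}.
\]
Note that $\vartheta$ does not depend on $y$ or $\eta$. It is also unchanged when $h$ is scaled or shifted by a multiple of $x$. Lemma~\ref{lem:ineq} now gives
\begin{equation}\label{eq:key}
\Psi_\Phi\geq cz^3\Bigl[\kappa\min\Bigl\{1,\ |t-\one|^2+\frac{|B-\bar aI|^2}{z^2}\Bigr\}+2(\theta-\vartheta)\Bigr]\qquad(h\notin\R x).
\end{equation}

The next lemma shows that a nearly optimal barrier has almost no freedom where $A$ is scalar.

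\begin{lemma}\label{lem:force}
Suppose that $A$ is admissible and equals $fI$ on a nonempty open set $C_0\subseteq C$ invariant under positive scaling. Then $\nu(K_A)\geq k$. If $F_n$ are $\nu_n$-barriers on $K_A$ and $\nu_n\to k$, then $\nabla F_n(\xi)\to\nabla\Phi(\xi)$ at every $\xi=(x,y)\in K_A$ with $x\in C_0$.
\end{lemma}

\begin{proof}
Let $\ell_i(h,\eta)=\nabla f(x)(h)+\eta_i$ and $t_i=\ell_i(\xi)=f(x)+y_i$. By concavity, $\ell_i\geq\Xi_{ii}$ on $C\times\R^k_0$, so $\ell_i$ is positive on $K_A$. For $x'\in C_0$ the point
\[
v_i(x')=\Bigl(\frac{x'}{kf(x')},\ e_i-\frac{\one}{k}\Bigr)
\]
has $\Xi=e_ie_i^\top$ and lies in $\overline{K_A}$. By \eqref{eq:ell}, every $\nu$-barrier $F$ satisfies $-\nabla F(\xi)(v_i(x'))\geq1/t_i$. Since $\xi=\sum_it_iv_i(x)$, we get $\nu\geq k$ from \eqref{eq:std}.

The sequence $-\nabla F_n(\xi)$ is bounded. If $\Lambda$ is a limit point, then $\Lambda(\xi)\leq k$ and $\Lambda(v_i(x'))\geq1/t_i$, so equality holds at $x'=x$ for every $i$. Differentiating in $x'$ at this minimum gives $\Lambda(h,0)=0$ whenever $\nabla f(x)(h)=0$. These vectors $(h,0)$ and the $v_i(x)$ span the space. Hence $\Lambda=\sum_i\ell_i/t_i=-\nabla\Phi(\xi)$.
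\end{proof}

\begin{theorem}\label{thm:rigid}
Let $G$ be any homogeneous $k$-barrier on a cone $C$ and let $f=e^{-G/k}$. Then the cone
\[
K=\{(x,y)\in C\times\R^k_0: f(x)+y_i>0\text{ for }i=1,\dots,k\}
\]
has $\nu(K)=k$. Up to an additive constant, its only $k$-barrier is $\Phi(x,y)=-\sum_i\log(f(x)+y_i)$, and $\Phi(x,0)=G(x)$.
\end{theorem}

\begin{proof}
If $\nabla G(x)(h_0)=0$, then the second and third derivatives of $f$ along $h_0$ are $-f/k$ times those of $G$. Hence $A=fI$ is admissible and
\[
\vartheta=\tfrac12|\nabla^3G(h_0,h_0,h_0)|\,/\,\|h_0\|_x^3.
\]
Hildebrand \cite{H3} showed that this is at most $\theta$. Indeed, if $\|h_0\|_x=1$, then homogeneity gives
\[
0\leq\Psi_G\bigl(x,\ \pm h_0+x/\sqrt{k(k-1)}\bigr)=2\theta\pm\nabla^3G(h_0,h_0,h_0).
\]
By \eqref{eq:radial} and \eqref{eq:key}, $\Phi$ is a homogeneous $k$-barrier. The rest is Lemma~\ref{lem:force}.
\end{proof}

\section{A barrier with no slack on a cube}\label{sec:cube}

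We next construct a barrier whose perturbations are governed, to first order, by the linear inequalities $\partial_j^3U\geq0$. Let $N\geq2$. We identify $x\in\R^N$ with $(1,x)\in\R^{1+N}$, whose extra coordinate is $x_0$. A function $U(x)$ is identified with its homogeneous extension $x_0^kU(x/x_0)$, and a compactly supported $U$ is extended by zero. Slack always refers to directions in $\R^{1+N}$. We write $Q_r=[-r,r]^N$, and $|U|_x$ for the largest modulus of a partial derivative of $U$ of order at most three at $x$.

Let $E_l$ be the $l$th elementary symmetric polynomial, and put
\[
q=x_0^{k-3}E_3(x_0,x_0,x_0+x_1,\dots,x_0+x_N).
\]
For $j\geq1$ this polynomial is affine in $x_j$, and $\partial_jq>0$ near $x=0$. For any positive function $p$, direct differentiation gives
\begin{equation}\label{eq:psi}
\Psi_{-\log p}=\bigl[2(a^2+b)^{3/2}-2a^3-3ab\bigr]-\frac{\nabla^3p(h,h,h)}{p},\qquad a=\frac{\nabla p(h)}{p},\quad b=-\frac{\nabla^2p(h,h)}{p}.
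\end{equation}
If $a$ lies in a compact subset of $(0,\infty)$ and $b$ is small, then the bracket is nonnegative and $O(b^2)$, and its gradient in $(a,b)$ is $O(|b|)$.

\begin{lemma}\label{lem:stable}
There are $\varepsilon,\Gamma,\kappa>0$ with the following property. Suppose that $|x|\leq\varepsilon$, $|U|_x\leq\varepsilon$, and
\begin{equation}\label{eq:cond}
\partial_j^3U\geq\Gamma\bigl(|\partial_j^2U|^2+|\nabla\partial_j^2U|^2\bigr)\quad\text{at $x$, for }j=1,\dots,N.
\end{equation}
Then $-\log(q-U)$ is self-concordant at $x$, with slack at least $\kappa\min_j\partial_j^3U(x)$ in all unit directions.
\end{lemma}

\begin{proof}
First let $x=0$ and $U=0$. We claim that the slack vanishes only on the rays through $e_1,\dots,e_N$ and grows quadratically away from them. It does vanish there, by \eqref{eq:psi}. Adding $-(k-3)\log x_0$ cannot decrease the slack, so we may take $k=3$.

Let $h'=(h_0,h_0,h_0+h_1,\dots,h_0+h_N)$. As $E_3$ is hyperbolic \cite{Gu}, $E_3(\one+\tau h')=E_3(\one)\prod_{i=1}^3(1+\tau\lambda_i)$ with $\lambda$ real. Each $E_l(\lambda)$, $l\leq3$, is a fixed positive multiple of $E_l(h')$. The second derivative of $-\log q$ along $h$ is $|\lambda|^2$. By \eqref{eq:rank}, the slack is at least $|\lambda|d^2$, where $d$ is the distance from $\lambda$ to the nonnegative coordinate half-axes.

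If $d=0$, then $E_2(h')=E_3(h')=0\leq E_1(h')$. Newton's identities give $\sum_i(h_i')^3=|h'|^3$, so $h$ is a nonnegative multiple of some $e_j$ with $j\geq1$. In particular $\lambda=0$ implies $h=0$, and the Hessian is positive definite. If $h$ is near $e_j$, scale it so that $h'$ is a coordinate vector plus a small vector $z$ supported on the other coordinates. Then $E_1(z)+E_2(z)=O(d)$ and $E_2(z)+E_3(z)=O(d^2)$. Hence $|z|^2=E_1(z)^2-2E_2(z)=O(d^2+|z|^3)$, and so $d\geq\kappa|z|$. This proves the claim.

By continuity, for small $\varepsilon$ the function $z\mapsto\Psi_{-\log(q-U)}(x,e_j+z)$ is uniformly strongly convex on a fixed ball in $e_j^\perp$. The slack is bounded below by a positive constant in all unit directions not proportional, with a positive factor, to some such $e_j+z$. By \eqref{eq:psi}, the value at $z=0$ is at least $\partial_j^3U/(q-U)$. The gradient there is $O(|\partial_j^2U|+|\nabla\partial_j^2U|)$, where we use $\partial_j^2q\equiv0$, and Euler's identity for the derivative in $x_0$. The minimum over the ball is thus at least
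\[
\partial_j^3U/(q-U)-O\bigl(|\partial_j^2U|^2+|\nabla\partial_j^2U|^2\bigr),
\]
and it remains to take $\Gamma$ large.
\end{proof}

\begin{proposition}\label{prop:base}
There are a cone $C\subset\R^{1+N}$ containing $Q_3$ and a homogeneous $k$-barrier $-\log p$ on $C$, with $p$ semialgebraic, such that:
\begin{enumerate}
\item[(i)] On $Q_1$, $p$ is affine in each $x_j$ and $\partial_jp>0$.
\item[(ii)] For some $\varepsilon,\Gamma>0$, the function $-\log(p-U)$ is self-concordant on $C$ whenever $U$ is supported in $Q_3$, $\|U\|_{C^3}\leq\varepsilon$, and $\partial_j^3U(x)\geq\Gamma|U|_x^2$ for all $x\in Q_2$ and all $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first create slack outside a small cube. Let $m(t)=\min\{1,(|t|-1)_+\}$ and choose piecewise polynomials $\psi,\varphi,\zeta$ as follows. The function $\psi$ vanishes on $[-1,1]$ and $\psi'''=m$. The function $\varphi$ is $C^4$, vanishes on $[-1,1]$, is positive elsewhere, and equals $1$ for $|t|\geq2$. The function $\zeta$ is $C^4$, has compact support, and equals $t^3$ on $[-2,2]$. Then $\varphi^{(l)}=O(m)$ for $l\leq3$, and $(\varphi')^2=O(\varphi)$ because $\varphi\geq0$ and $\varphi''$ is bounded. Put
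\[
\Sigma(x)=\sum\nolimits_i\varphi(x_i),\qquad V(x)=\sum\nolimits_i\psi(x_i)+c_0\Sigma(x)\sum\nolimits_i\zeta(x_i),\qquad m_j=m(x_j)+\Sigma(x).
\]
We have $\partial_j^3V=(1+O(c_0))m(x_j)+c_0\zeta'''(x_j)\Sigma$. At each point either $\zeta'''(x_j)=6$ or $m(x_j)=1$. So for a small fixed $c_0>0$,
\[
\partial_j^3V\geq\kappa m_j,\qquad|\partial_j^2V|=O((1+|x|)m_j),\qquad|\nabla\partial_j^2V|^2=O(m_j).
\]
Moreover $V=0$ on $Q_1$, and $|\nabla^lV|=O(|x|^{3-l})$ for $l\leq3$.

Let $U_\delta(x)=c_1\delta^3V(x/\delta)$ with $0<\delta<1$. For a small $c_1>0$ independent of $\delta$, the hypotheses of Lemma~\ref{lem:stable} hold for $U_\delta$ on $|x|\leq\varepsilon$, even with $|U_\delta|_x\leq\varepsilon/2$ and with $2\Gamma$ in place of $\Gamma$. Thus $p_1=q-U_\delta$ makes $-\log p_1$ self-concordant on this ball. Outside $Q_{2\delta}$, its slack in unit directions has a positive lower bound independent of $\delta$.

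Next we extend $-\log p_1$ to a barrier. Let $L$ be the quadratic form on $\R^{1+N}$ that agrees with $q^{2/k}$ to second order at $(1,0)$. The Hessian of $q^{1/k}$ there is negative definite on the kernel of its gradient, so $L$ is Lorentzian. Let $C$ be the component of $\{L>0\}$ containing $(1,0)$, and let $p_2=L^{k/2}$. Since $-\log L$ is self-concordant and $k/2>1$, the barrier $-\log p_2$ has positive slack in every nonzero direction.

Given a small $\tau>0$, choose a semialgebraic $C^3$ cutoff $0\leq\chi\leq1$ that is supported in $|x|\leq\tau$, equals $1$ near $0$, and satisfies $|x|^l|\nabla^l\chi|\leq\tau$ for $l=1,2,3$. An average of many dyadic dilates of one cutoff will do. Take $\delta$ so small that $\chi=1$ on $Q_{4\delta}$, and let $p=p_2+\chi(p_1-p_2)$.

Uniformly in $\delta$ we have $|\nabla^l(p_1-p_2)|=O(|x|^{3-l})$. So for $|x|\leq\tau$ the derivatives of $p,p_1,p_2$ of order at most two agree up to $O(\tau)$, and $\nabla^3p=\chi\nabla^3p_1+(1-\chi)\nabla^3p_2+O(\tau)$. By \eqref{eq:psi}, in unit directions,
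\[
\Psi_{-\log p}=\chi\Psi_{-\log p_1}+(1-\chi)\Psi_{-\log p_2}+O(\tau).
\]
For small $\tau$ this is positive outside $Q_{2\delta}$, and the Hessian of $-\log p$ is positive definite. Hence $-\log p$ is a homogeneous $k$-barrier on $C$.

Finally, rescale $x$ so that $Q_\delta$ becomes $Q_1$. Property (i) holds because $p=q$ on this cube. Property (ii) follows on $Q_2$ from Lemma~\ref{lem:stable} applied to $U_\delta+U$, and on $Q_3\setminus Q_2$ from the uniform positive slack.
\end{proof}

\section{Prescribing an optimal barrier outside a cube}\label{sec:window}

Keep $C$ and $p$ from Proposition~\ref{prop:base}. Let $g=\varepsilon_0\prod_j(9/16-x_j^2)_+^4$, extended to be homogeneous of degree \emph{zero}. It is positive exactly on the interior of $Q_{3/4}$. For a $C^3$ function $D$ supported in $Q_3$, put
\[
A=(p-D)^{1/k}\bigl[(1+g)^{1-k}J/k+(1+g)(I-J/k)\bigr],\qquad K(D)=K_A.
\]
If $\varepsilon_0$ and $\|D\|_{C^3}$ are small, then $A$ is admissible. Note that $\det A=p-D$. Where $g=0$ the fibers of $K(D)$ are simplices, which determine the barrier. Where $g>0$ they are slightly rounded, and this leaves room to change it.

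\begin{theorem}\label{thm:window}
There are $\varepsilon_0,\varepsilon>0$ such that the following holds whenever $\|D\|_{C^3}\leq\varepsilon$.
\begin{enumerate}
\item[(a)] If $-\log(p-D-w)$ is self-concordant on $C$ for some $w$ supported in $Q_{1/2}$ with $\|w\|_{C^3}\leq\varepsilon$, then $K(D)$ has a homogeneous $k$-barrier.
\item[(b)] We have $\nu(K(D))\geq k$. If equality holds, then there is an $H\in C^2(Q_1)$ that equals $-\log(p-D)$ outside $Q_{3/4}$ and such that, for every $j$, $\partial_j^2H>0$ and $(\partial_j^2H)^{-1/2}-x_j$ is nonincreasing in $x_j$. If $F$ is a $k$-barrier, one may take $H=F(\cdot,0)+\mathrm{const}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound in (b) is Lemma~\ref{lem:force}. Take $\nu_n$-barriers $F_n$ with $\nu_n\to k$. By the bounds in Section~\ref{sec:def} and the Arzel\`a--Ascoli theorem, a subsequence of $F_n(\cdot,0)$ converges in $C^2(Q_1)$ after adding constants. Lemma~\ref{lem:force} determines the gradient of the limit on the connected set $Q_1\setminus Q_{3/4}$. The monotonicity follows from \eqref{eq:line}.

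For (a), let $u=\log(p-D)-\log(p-D-w)$, which is homogeneous of degree zero. Our barrier will be
\[
F(x,y)=\Phi(x,y)+\chi(y/x_0)u(x),
\]
where $\chi$ is smooth, equals $1$ for $|y|\leq r$, and vanishes for $|y|\geq2r$. Only self-concordance needs proof. Outside the cone over $Q_3$ it follows from Theorem~\ref{thm:rigid}, so let $x\in Q_3$. Smallness of $g,D,w$ refers to the $C^3$ norm.

\emph{Step 1. There is an $r>0$ such that, for all small $g,D,w$ satisfying the hypothesis of \textup{(a)}, the slack of $\Phi+u$ is nonnegative when $|h|=1$ and $|y|,|\eta|\leq r$.}

Let $\Psi_0$ be the slack when $g=D=w=0$. By compactness it suffices to work near one pair $(x,h)$. If $\Psi_0>0$ there at $y=\eta=0$, then continuity suffices. Otherwise $\Psi_0=0$ at $y=\eta=0$, and $h\notin\R x$ by \eqref{eq:radial}. With $f=p^{1/k}$ we have
\[
t=\one+y/f,\qquad B_{ii}=\frac{\nabla f(h)+\eta_i}{f+y_i},\qquad\vartheta\leq\theta.
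\]
So \eqref{eq:key} gives $\Psi_0\geq\kappa(|y|^2+|\eta|^2)$ near $(y,\eta)=0$, and the Hessian of $\Psi_0$ in $(y,\eta)$ is positive definite there.

The slack of $\Phi+u$ is a smooth function of $y,h,\eta$ and of the derivatives of $A$ and $u$ of order at most three at $x$. It is therefore convex in $(y,\eta)$ on a fixed ball, for all nearby $(x,h)$ and all small $g,D,w$. It is also invariant under simultaneous permutations of the entries of $y$ and $\eta$, and every orbit has mean zero. Its minimum on the ball is thus its value at $y=\eta=0$. This value is the slack of $-\log(p-D-w)$, which is nonnegative. We fix $r$, taking it also so small that $2r<\min_{Q_3}f$.

\emph{Step 2. For small $g$ and $D$, we have $\Psi_\Phi>0$ whenever $|h|=1$, $h\notin\R x$, and $\max\{|y|,|\eta|\}\geq r$.}

Below, $o(1)$ denotes a quantity that tends to zero with $g$ and $D$, uniformly in $(x,y,h,\eta)$. The number $\vartheta$ and the condition number of $P$ depend only on $x$ and on the direction of $h$ modulo $\R x$, which range over a compact set. Hence $\vartheta\leq\theta+o(1)$ and $P$ has condition number $1+o(1)$.

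Suppose that $\Psi_\Phi\leq0$. By \eqref{eq:key}, $|t-\one|=o(1)$ and $|B-\bar aI|=o(z)$. The first estimate shows that $\Xi$ has condition number $1+o(1)$. Its trace is bounded and $A$ has constant diagonal, so $y=o(1)$. Then $z=O(1)$, and the second estimate gives
\[
\nabla A(h)+\diag(\eta)=\bar a\,\Xi+o(1).
\]
Taking traces shows that $\bar a=O(1)$. Comparing diagonal entries then gives $\eta=o(1)$, a contradiction.

\emph{Step 3.} Fix $\varepsilon_0>0$ small enough for Steps 1 and 2. For $x\in Q_{1/2}$ we have $A_{12}<0<A_{11}$. It follows that $\rho A+\diag(\eta)$ never has rank one. Indeed, if $\rho=0$, its trace is zero. If $\rho\neq0$, rank one would force all its entries to equal $\rho A_{12}$, whereas its trace is $k\rho A_{11}$. So \eqref{eq:radial} is strict for such $x$.

Together with Step 2, this shows that for $D=0$ the slack of $\Phi$ is positive on the compact set
\[
x\in Q_{1/2},\qquad|y|\leq2r,\qquad|(h,\eta)|=1,\qquad\bigl(|y|\geq r\ \text{ or }\ |\eta|\geq r|h|\bigr).
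\]
For small $\varepsilon$ the slack of $F$ is then positive on this set too, and $\nabla^2F\succ0$ everywhere. If $|y|<r$ and $|\eta|<r|h|$, Step 1 applies. In all remaining cases $F=\Phi$ near $(x,y)$, and Step 2 or \eqref{eq:radial} applies.
\end{proof}

\section{Some logic for optimizers}\label{sec:logic}

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. We always take the coefficients to be integers, so that such a set is a finite input for a Turing machine. A function is semialgebraic if its graph is. By Tarski's theorem \cite{Ta}, quantifying over real variables gives no new sets, and every statement formed in this way is decidable. The auxiliary constants and piecewise polynomials in this article can all be chosen over $\mathbb{Q}$, and we choose them so. Then $K(D)$ is semialgebraic whenever $D$ is.

A set $S\subseteq\mathbb{N}$ is \emph{recursively enumerable} if some algorithm lists its elements. There are such sets for which membership is undecidable. We will use the following result \cite{Ma,Da}.

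\begin{theorem}[Davis--Putnam--Robinson--Matiyasevich]\label{thm:dprm}
For every recursively enumerable $S\subseteq\mathbb{N}$ there is a polynomial $P\in\mathbb{Z}[n,\xi_1,\dots,\xi_d]$ such that $n\in S$ if and only if $P(n,\cdot)$ has a zero in $\mathbb{N}^d$.
\end{theorem}

Replace $P$ by the product of the $2^d$ polynomials $P(n,\pm\xi_1,\dots,\pm\xi_d)$. We may then assume that for $n\notin S$ there is no zero even in $\mathbb{Z}^d$.

An expansion of the real field is \emph{o-minimal} if each definable subset of $\R$ is a finite union of points and intervals. In a definable family of such subsets, the number of points and intervals is then bounded \cite[Chapter~3]{vdD}. Wilkie \cite{Wi} proved that the real field with the exponential function is o-minimal. Its definable functions include everything obtained from semialgebraic functions by composition with exponentials, logarithms and real powers, by partial minimization, and by Legendre transformation.

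\section{Deciding whether a barrier exists}\label{sec:main}

We will reduce the solvability of $P(n,\xi)=0$ to the following question.

\begin{problem}\label{prob}
Given a semialgebraic cone $K$, does $K$ have a $k$-barrier?
\end{problem}

Along a line without slack, a perturbation that starts from zero can only increase. We arrange such lines so that a perturbation is forced to be positive at the origin, stays positive under steps of a fixed length $\sigma$, and cannot be positive over the zeros of $P$. The length $\sigma$ is itself a coordinate, so that one cone tests all integer points.

\subsection*{The cones}
Fix $P\in\mathbb{Z}[n,\xi_1,\dots,\xi_d]$ and let $N=3d+3$. Write $x=(a,b,c,u,v,s)$ with $a,b,c\in\R^d$, and put $\sigma=s/n$, where $n$ is a large integer. For $0<s\leq3$, the number $\sigma$ is small and $n\leq3/\sigma$. Implied constants below do not depend on $n$ or $x$.

To each coordinate $x_j$ other than $s$ we attach a quadratic polynomial $\pi_j$ that does not involve $x_j$:
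\begin{gather*}
\pi_{a_i}=(b_i-c_i)^2+v^2,\qquad\pi_{b_i}=(a_i-c_i-\sigma)^2+v^2,\qquad\pi_{c_i}=(a_i-b_i)^2+v^2,\\
\pi_u=|a|^2+|b|^2+|c|^2+v^2,\qquad\pi_v=|a-b|^2+|b-c|^2.
\end{gather*}
For fixed $s$, let $Z_j=\{\pi_j=0,\ x_j\leq1/4\}$ if $j\neq v$, and let $Z_v=\{\pi_v=0,\ v\geq-1/4\}$. Put
\[
D_0=\sum\nolimits_{j\neq s}x_j^3\pi_j+\sum\nolimits_{j\neq s,v}(x_j-\tfrac14)_+^4-(-v-\tfrac14)_+^4.
\]
Since every $\pi_j$ is quadratic, $\partial_j^3D_0=6\pi_j+24(\pm x_j-\frac14)_+$, with the minus sign only for $j=v$. Hence
\begin{equation}\label{eq:pen}
\partial_j^3D_0=0\ \text{ on }Z_j,\qquad\partial_j^3D_0\geq\kappa\operatorname{dist}(x,Z_j)^2\ \text{ on }Q_2\qquad(j\neq s).
\end{equation}

Choose a piecewise polynomial $C^4$ function $\beta\geq0$, supported in $[-\frac12,\frac12]$, that equals $(1+2t)_+^5$ for $t\leq\frac13$. Thus $\beta(0)=1$, and $\beta'''\geq0$ for $t\leq\frac13$. With $\beta_0=4(\max\beta)^{3d+1}$, put
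\[
D_1=-\beta(u)+\beta_0\,(1-\beta(-v))\,P(n,b/\sigma)^2.
\]
Let $\chi$ be a semialgebraic $C^3$ cutoff that is supported in $Q_3$ and equals $1$ on $Q_2$. For integers $m$ and $L$ to be chosen shortly, define
\begin{equation}\label{eq:D}
D=\chi\,\sigma^L\Bigl[\sigma^{-m}D_0+\beta(s)D_1+\sigma\sum\nolimits_{j\neq s}x_j^3+\sigma^{-m-1}\Bigr]\quad(s>0),\qquad D=0\quad(s\leq0),
\end{equation}
and let $K_n=K(D)$. These sets form a semialgebraic family with parameter $n$.

We also define the function that will fill in the cube. Let $\phi_0:\R\to[0,1]$ be smooth, even and supported in $[-1,1]$, with $\phi_0(0)=1$. Let $\phi(t)=\phi_0(\sigma^{-\deg P}\sin\pi t)$, which has period one. Put
\[
\Theta(X,Y,Z)=\phi(Y)+(X-Y)\int_0^1\phi'\bigl(Y+\tau(Z+1-Y)\bigr)\,d\tau.
\]
Periodicity gives
\begin{equation}\label{eq:theta}
\Theta(X,Y,Y)=\phi(Y),\qquad\Theta(Z+1,Y,Z)=\phi(Z),\qquad\Theta(Y,Y,Z)=\phi(Y).
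\end{equation}
Let
\[
W=\beta(u)\beta(-v)\prod_{i=1}^d\beta(a_i)\beta(b_i)\beta(c_i)\,\Theta\Bigl(\frac{a_i}\sigma,\frac{b_i}\sigma,\frac{c_i}\sigma\Bigr)^2,
\]
and put $w=\sigma^L\beta(s)W$ for $s>0$ and $w=0$ for $s\leq0$. Then $w$ is supported in $Q_{1/2}$.

On bounded sets, the partial derivatives of $D_1$ and $W$ of order at most four in $(a,b,c,u,v,\sigma)$ are $O(\sigma^{-\mu})$, for some positive integer $\mu$ depending only on $P$. We set $m=2\mu+2$ and $L=2m+10$. Then
\begin{equation}\label{eq:size}
|D|_x+|w|_x=O(\sigma^{L-m-4}),\qquad2(L-m-4)=L+2.
\end{equation}
So $D$ and $w$ are $C^3$ across $s=0$, and their $C^3$ norms tend to zero as $n\to\infty$. Theorem~\ref{thm:window} therefore applies for all large $n$.

\subsection*{Equations without solutions}

\begin{lemma}\label{lem:yes}
If $n$ is large and $P(n,\cdot)$ has no zero in $\mathbb{Z}^d$, then $K_n$ has a homogeneous $k$-barrier.
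\end{lemma}

\begin{proof}
We first check that $\partial_j^3(D_1+W)\geq0$ on $Z_j$ for each $j\neq s$.

If $j$ is $a_i$, $b_i$ or $c_i$, then $v=0$ on $Z_j$, so $D_1$ is constant in $x_j$ there. By \eqref{eq:theta}, $W$ is a nonnegative constant times $\beta(x_j)$ along each such line. If $j=u$, then $D_1+W=0$ on $Z_u$.

If $j=v$, then $a=b=c$. Up to a constant, $D_1+W$ along such a line equals
\[
-\beta(-v)\Bigl[\beta_0P(n,b/\sigma)^2-\beta(u)\prod\nolimits_i\beta(b_i)^3\phi(b_i/\sigma)^2\Bigr].
\]
If the product is nonzero, then $b/\sigma$ is within $O(\sigma^{\deg P})$ of an integer point of size $O(1/\sigma)$. At that point $|P|\geq1$, and nearby the gradient of $P$ is $O(\sigma^{1-\deg P})$. Thus $|P(n,b/\sigma)|\geq\frac12$. So the bracket is always nonnegative, and the claim follows from $\beta'''(-v)\geq0$.

Now let $x\in Q_2$ with $s>0$, and let $r=\operatorname{dist}(x,Z_j)$. By the claim and \eqref{eq:pen},
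\[
\partial_j^3\bigl[\sigma^{-m}D_0+\beta(s)(D_1+W)\bigr]\geq\kappa\sigma^{-m}r^2-O(\sigma^{-\mu})r\geq-O(\sigma^2).
\]
The third term in \eqref{eq:D} then gives $\partial_j^3(D+w)\geq\sigma^{L+1}$ for $j\neq s$.

For $j=s$ we differentiate in $\sigma$. The last term in \eqref{eq:D} contributes a positive multiple of $\sigma^{L-m-4}$ to $\partial_\sigma^3(D+w)$. All other terms contribute $O(\sigma^{L-m-3})$. Since $\partial_s^3=n^{-3}\partial_\sigma^3$ and $n\leq3/\sigma$, we again get $\partial_s^3(D+w)\geq\sigma^{L+1}$.

By \eqref{eq:size}, $|D+w|_x^2=O(\sigma^{L+2})$. Hence $U=D+w$ satisfies the hypothesis of Proposition~\ref{prop:base}(ii), and Theorem~\ref{thm:window}(a) gives the barrier.
\end{proof}

\subsection*{Equations with solutions}
Suppose that $\nu(K_n)=k$. Let $H$ be as in Theorem~\ref{thm:window}(b). For small $\sigma>0$ and real $\xi\in[0,1/(4\sigma)]^d$, let $\Delta_\sigma(\xi)$ be the value of $H+\log(p-D)$ at the point
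\[
x(\xi):\qquad a=b=c=\sigma\xi,\quad u=v=0,\quad s=n\sigma.
\]

\begin{lemma}\label{lem:no}
As $\sigma\to0$, the following hold uniformly for arguments in $[0,1/(4\sigma)]^d$:
\begin{enumerate}
\item[(i)] $\Delta_\sigma(0)\geq\kappa\sigma^L$;
\item[(ii)] $\Delta_\sigma(\xi+e_i)\geq\Delta_\sigma(\xi)-O(\sigma^{L+2})$;
\item[(iii)] $\Delta_\sigma(\xi)\leq O(\sigma^{L+1})$ if $P(n,\xi)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a segment in $Q_1$ parallel to the $x_j$-axis, $j\neq s$. Let $U$ be a function on it with $U,U',U''=O(\sigma^{L-m-4})$ and $U'''=O(\sigma^{L+1})$, and let $G=-\log(p-U)$. By Proposition~\ref{prop:base}(i), $G''$ lies between positive constants. By \eqref{eq:psi}, \eqref{eq:size} and \eqref{eq:line}, $(G'')^{-1/2}$ has slope $1+O(\sigma^{L+1})$. On the other hand, $(H'')^{-1/2}$ has slope at most $1$. Comparing the two gives the following rules.
\begin{itemize}
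\item If $H=G$ near the left end, then $(H-G)''\geq-O(\sigma^{L+1})$. Integrating, the same lower bound holds for $(H-G)'$ and for $H-G$.
\item If $H=G$ near the right end, then $(H-G)''\leq O(\sigma^{L+1})$. Integrating twice, $H-G\leq O(\sigma^{L+1})$.
\end{itemize}

For (i), use the segment $-1\leq u\leq0$ ending at $x(0)$, which lies in $Z_u$. Take $U=D+\sigma^L\beta(s)\beta(u)$. Then $U'''=6\sigma^{L+1}$, and $H=G$ near $u=-1$. The first rule gives
\[
\Delta_\sigma(0)\geq\log\frac{p-D}{p-D-\sigma^L\beta(s)}-O(\sigma^{L+1})\geq\kappa\sigma^L.
\]

For (ii), go from $x(\xi)$ to $x(\xi+e_i)$ by increasing $a_i$, then $b_i$, then $c_i$, each by $\sigma$. These three segments lie in $Z_{a_i}$, $Z_{b_i}$ and $Z_{c_i}$ respectively, and so do their extensions backward to $\partial Q_1$. Along each extension $D'''=6\sigma^{L+1}$. By the first rule with $U=D$, the function $H+\log(p-D)$ has derivative at least $-O(\sigma^{L+1})$ along this path of length $3\sigma$.

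For (iii), use the segment $0\leq v\leq1$ starting at $x(\xi)$. It lies in $Z_v$, and $D_1$ is constant on it because $P(n,\xi)=0$. Apply the second rule with $U=D$.
\end{proof}

If $P(n,\cdot)$ has a zero $\xi\in\mathbb{N}^d$, then (i) and (ii) give $\Delta_\sigma(\xi)\geq\kappa\sigma^L-O(\sigma^{L+1})$. This contradicts (iii) for small $\sigma$, so $\nu(K_n)>k$. Combining this with Lemma~\ref{lem:yes} and Theorem~\ref{thm:dprm}, we obtain our main result.

\begin{theorem}\label{thm:main}
Let $k\geq3$ be an integer and let $S\subseteq\mathbb{N}$ be recursively enumerable. There is a semialgebraic family of cones $K_n$, $n\geq n_0$, all of the same dimension, with the following property. If $n\notin S$, then $\nu(K_n)=k$ and $K_n$ has a homogeneous $k$-barrier. If $n\in S$, then $\nu(K_n)>k$.
\end{theorem}

\begin{corollary}\label{cor:main}
For every integer $k\geq3$, Problem~\ref{prob} is undecidable, and so is the question whether $\nu(K)\leq k$. This remains true for cones of a fixed dimension defined by a fixed number of polynomials of bounded degree.
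\end{corollary}

If $S$ is undecidable, its complement is not recursively enumerable. So no sound system of rules with mechanically checkable proofs can certify a $3$-barrier for every semialgebraic cone that has one.

The case $k=2$ is decidable. Let $F$ be a $2$-barrier on a cone $K$ of dimension at least two. Every nonempty section of $K$ by a plane through the origin is a quadrant $\{t_1,t_2>0\}$, and \eqref{eq:std} and \eqref{eq:ell} force $F=-\log t_1t_2+\mathrm{const}$ on it. Thus $e^{-F}$ is a quadratic form, and $K$ has a $2$-barrier exactly when it is linearly isomorphic to a second-order cone.

\section{Optimal barriers without formulas}

Even when the optimal parameter is known and attained, there may be no formula for an optimal barrier. Take $d=2$ and $P=2\xi_1-2\xi_2-1$, and fix a large $n$. Since $P$ has no integer zero, $K_n$ has a $k$-barrier. Let $F$ be any such barrier, and apply Lemma~\ref{lem:no} with $H=F(\cdot,0)+\mathrm{const}$. For integers $0\leq l\leq1/(4\sigma)-1$ we get
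\[
\Delta_\sigma(l,0)\geq\kappa\sigma^L-O(\sigma^{L+1}),\qquad
\Delta_\sigma(l+\tfrac12,0)\leq\Delta_\sigma(l+\tfrac12,l)+O(\sigma^{L+1})\leq O(\sigma^{L+1}).
\]
Hence the number of components of the set
\[
\{\tau\in(0,1/(4\sigma)):\partial_\tau\Delta_\sigma(\tau,0)>0\}
\]
is unbounded as $\sigma\to0$. The gradient of $\log(p-D)$ is semialgebraic, so these sets form a definable family in any structure in which $\nabla F$ is definable. By Section~\ref{sec:logic}, such a structure cannot be o-minimal. We have proved the following.

\begin{theorem}\label{thm:wild}
For every integer $k\geq3$ there is a semialgebraic cone $K$ with $\nu(K)=k$ that has a homogeneous $k$-barrier, but has no $k$-barrier $F$ such that $F$, or even $\nabla F$, is definable in an o-minimal structure.
\end{theorem}

\section{Inapproximability of the optimal barrier parameter}

Our reduction gives no uniform gap between the two cases of Theorem~\ref{thm:main}. If the dimension may vary, a much simpler argument shows that even the crudest approximation of $\nu(K)$ is intractable.

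Let $A$ be the signed vertex--edge incidence matrix of a graph with $m$ edges whose maximum cut has size $\mu$. Then $\max_{|x|\leq1}\|Ax\|_1=\max_{z_i=\pm1}|A^\top z|=2\sqrt\mu$. Given an integer $b\geq1$, choose positive rationals $\varepsilon,\lambda$ of polynomial size with $2\sqrt{b-1}+\varepsilon\leq\lambda<2\sqrt b$, and let
\[
K=\{(t,x,y)\in\R\times\R^m\times\R^{m+1}:|(x,y)|<t,\ \|Ax\|_1+\varepsilon\|y\|_\infty<\lambda t\}.
\]
If $\mu<b$, the second constraint is redundant and $\nu(K)=2$. If $\mu\geq b$, there is an $x$ with $|x|<1$ and $\|Ax\|_1=\lambda$. Fixing $t=1$ and a slightly smaller multiple of this $x$ cuts out a cube in $y$. Hence $\nu(K)\geq m+1$ by \cite[Proposition~2.3.6]{NN}. Deciding whether $\mu\geq b$ is NP-complete \cite{GJS}, which gives the following.

\begin{proposition}
For an $N$-dimensional cone given by a second-order cone representation, it is NP-hard to distinguish $\nu(K)\geq N/2$ from $\nu(K)=2$.
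\end{proposition}

Since $2\leq\nu(K)\leq N$ for every cone of dimension $N\geq2$, this gap is optimal up to a factor of two.

\section{Conclusion}

Optimal barrier parameters have so far been found one family of cones at a time, usually by matching a lower bound with an explicit formula. Our results show that this cannot be turned into a general method, even for semialgebraic cones: there may be no formula, and no algorithm can tell whether the lower bound is attained. They say nothing against barriers that are merely close to optimal, which suffice in practice. We do not know whether $\nu(K)$ can be computed to any prescribed accuracy for semialgebraic $K$, or whether Problem~\ref{prob} remains undecidable for spectrahedral cones.

\end{document}
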